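# Occupation Times of Convex Sets for Periodic Diffusions: The Critical Dimension Is Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the occupation measure of an elliptic periodic diffusion approximates its invariant measure uniformly over convex sets. Convex sets form a Donsker class exactly when $d\le5$, whereas i.i.d. observations require $d\le2$. The largest error at time $T$ has exact order $\sqrt{\log T/T}$ when $d=6$, and $T^{-2/(d-2)}$ when $d\ge7$. Reversibility is not assumed.

## 1 Introduction

Let $X$ solve the stochastic differential equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0,$$
with one-periodic coefficients, and view $X$ as a process on the torus $\mathbb T^d$. Write $\mu$ for its invariant measure. Its occupation measure and empirical process are
$$\hat\mu_T(f)=\frac1T\int_0^Tf(X_t)\,dt,\qquad \mathbb G_T(f)=\sqrt T\,\big(\hat\mu_T(f)-\mu(f)\big).$$

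This process is more regular than the empirical process of an i.i.d. sample. For $d=1$, van der Vaart and van Zanten [19] showed that it converges uniformly over a class whenever its Gaussian limit is tight. For $d\ge2$, Deo [6] used the PDE approach of Nickl and Ray [14] to prove a Donsker theorem for bounded subsets of $B^s_{pq}$ with $s>\max(d/2,d/p)-1$. This is one derivative less than in the i.i.d. case.

We ask what becomes of this gain for classes of *sets*, whose indicators have very little smoothness. The classical test case is the class $\mathcal K$ of convex subsets of the unit cube, with its *isotropic discrepancy*
$$D_T=\sup_{K\in\mathcal K}|\hat\mu_T(K)-\mu(K)|.$$
For independent uniform points, $\mathcal K$ is Donsker when $d=2$ (Bolthausen [4]), but not when $d=3$ (Dudley [8]). Any $n$ points have discrepancy at least of order $n^{-2/(d+1)}$ (Schmidt [16]). For $d\ge3$, random points attain this exponent (Stute [17]).

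The Donsker theorems available for diffusions do not improve on the i.i.d. range $d\le2$. The indicator of a ball lies in $B^s_{pq}$ only if $s\le1/p$, which is incompatible with the condition of [6] once $d\ge3$. The bracketing theorem of Rohde and Strauch [15, Theorem 3.2] has the same entropy condition as its i.i.d. counterpart, and this condition fails for $\mathcal K$ when $d\ge3$.

We find the order of $D_T$ in every dimension. The critical dimension moves from three to six, which is further than the known results suggest: for Hölder balls [6] and Wasserstein distances [10, 21], passing from a sample to a diffusion replaces $d$ by $d-2$. The extra dimension has a geometric explanation. A convex set can be modified by removing caps of width $r$ and height $r^2$. A random point finds such a cap with probability proportional to its volume $r^{d+1}$. A diffusion finds it at a rate proportional to its capacity $r^{d-2}$, which does not depend on its thinness.

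## 2 Main Results

### 2.1 Definitions and Notation

We identify $\mathbb T^d$ with $[0,1)^d$. Let $\mathcal K$ be the class of nonempty compact convex subsets of $[0,1]^d$, with the Hausdorff distance $d_H$. Indicators are restricted to $[0,1)^d$, and $\mathbb G_T(K)$ means $\mathbb G_T(1_K)$. Each $K$ is a decreasing intersection of rational polytopes, so $D_T$ is measurable. Other suprema, and convergence in law in $\ell^\infty(\mathcal K)$, are understood with outer expectations as in [20].

The norms $\|\cdot\|_p$ and the volume $|A|$ refer to Lebesgue measure. Constants $c,C>0$, and those implicit in $\lesssim,\gtrsim,\simeq$, depend only on $d,b,\sigma$.

Put $r_j=2^{-j}$. Let $\mathcal Q_j$ be the partition into half-open dyadic cubes of side $r_j$, and let $\Pi_j$ replace a function by its $\mu$-average on each of these cubes.

We measure cancellation in a bounded Borel function $f$ in two ways. The first is the negative Sobolev seminorm
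$$\|f\|_-=\sup\{\mu(fg):g\in C^1(\mathbb T^d),\ \mu(g)=0,\ \|\nabla g\|_2\le1\}.$$
The second is local. For a bounded weight $w\ge0$, we write $f\prec w$ if
$$|\mu(fu)|\le\int w\,|\nabla u|\,dx\qquad\text{for all }u\in C^1(\mathbb T^d).$$
This forces $\mu(f)=0$, and such relations may be added.

### 2.2 Periodic Diffusions and Their Generators

Throughout, $b\in C^1(\mathbb T^d)$, $\sigma\in C^2(\mathbb T^d)$, and $a=\frac12\sigma\sigma^\top$ is uniformly positive definite. The generator is $L=\sum a_{ij}\partial_i\partial_j+b\cdot\nabla$. We use four standard facts.

**(F1)** The invariant measure has a Lipschitz density, also written $\mu$, which is bounded away from zero [6, Proposition 1].

**(F2)** The time-one transition density is bounded below [2, Chapter 3]. By Doeblin's argument, two copies of $X$ with arbitrary initial laws can be coupled to agree from a time $\tau$ onwards, with $E\tau\le C$.

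**(F3)** For bounded Borel $f$, the equation $Lu=f-\mu(f)$ has a unique solution $u_f\in\bigcap_{p<\infty}W^{2,p}(\mathbb T^d)$ with $\mu(u_f)=0$. This follows from elliptic $L^p$ theory [9, Chapter 9] and the Fredholm alternative. The Itô–Krylov formula [11, Theorem 2.10.1] gives
$$\sqrt T\,\mathbb G_T(f)=u_f(X_T)-u_f(X_0)-\int_0^T\nabla u_f(X_t)^\top\sigma(X_t)\,dW_t.\tag{1}$$

**(F4)** If $X_0\sim\mu$ and $V$ is bounded and Borel, then
$$E\,e^{T\hat\mu_T(V)}\le e^{T\Lambda(V)},\qquad \Lambda(V)=\sup_{g\in C^1,\ \mu(g^2)=1}\big\{\mu(Vg^2)-\mu(\nabla g^\top a\nabla g)\big\}.$$
This Feynman–Kac bound holds without reversibility (Wu [22]).

Let $\mathbb G=\mathbb G_\infty$ be the centred Gaussian process with covariance
$$E\,\mathbb G(f)\mathbb G(g)=\int\nabla u_f^\top\sigma\sigma^\top\nabla u_g\,d\mu .$$

### 2.3 Limit Theorems over Convex Sets

The following results hold for every initial law.

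**Theorem 1.** *Let $d\le5$. Then $\mathbb G$ has a tight Borel version in $\ell^\infty(\mathcal K)$, and $\mathbb G_T$ converges to it in law as $T\to\infty$. In particular, $\sqrt T\,D_T$ converges in law to the finite random variable $\sup_K|\mathbb G(K)|$.*

The restriction on the dimension is necessary even for the limit to be bounded.

**Proposition 1.** *If $d\ge6$, then $\mathbb G$ is almost surely unbounded on a countable subclass of $\mathcal K$.*

The next result gives the exact rates, including the power of the logarithm in the critical dimension.

**Theorem 2.** *For all sufficiently large $T$,*
$$E D_T\simeq\begin{cases}T^{-1/2},&d\le5,\\ T^{-1/2}(\log T)^{1/2},&d=6,\\ T^{-2/(d-2)},&d\ge7.\end{cases}$$
*In every dimension,*
$$P\big(\sqrt T\,|D_T-ED_T|\ge x\big)\le2e^{-cx^2},\qquad T\ge1,\ x\ge0.\tag{2}$$
*If $d\ge6$, then $D_T/ED_T\to1$ almost surely.*

**Remark.** The value of $D_T$ is unchanged if all Borel convex sets are admitted, by inner regularity and compactness of the convex hull of a compact set. Integrating over levels, $D_T$ is also the largest error over Borel quasi-concave functions with values in $[0,1]$.

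### 2.4 Discussion

The upper bounds use two resolutions at once. We approximate a convex set to accuracy $r^2$, and then correct the mass of the approximation on cubes of side $r$. Both operations cost entropy of order $r^{1-d}$. The corrected error satisfies $f\prec Cr^21_U$, where $U$ is a shell of width $r$. This scale therefore contributes
$$r^{(1-d)/2}\cdot r^2\cdot r^{1/2}=r^{(6-d)/2}$$
to the empirical process. For $d=6$, summing over scales would give $\log T$. We obtain $\sqrt{\log T}$ by showing that the contributions of any one convex set are square summable.

Several ingredients have classical sources. Viewing a convex set from a surrounding surface goes back to Dudley [7]. The square summability in Lemma 2 is a form of Talagrand's ellipsoid theorem [18]. The exponential inequality behind Lemma 4 is close in spirit to the forward–backward martingale method of Lyons and Zheng [13]. The lower bounds use disjoint caps as in [7, 16], and a stopped multiscale construction modelled on that of Ajtai, Komlós and Tusnády [1].

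Theorem 1 fails for $d=4,5$ if $\hat\mu_T$ is replaced by the empirical measure of $X_1,\dots,X_{\lfloor T\rfloor}$. Indeed, the caps of Section 4.2 show that any measure supported on $n$ points has discrepancy $\gtrsim n^{-2/(d+1)}$. For $d\ge6$, we do not know whether the ratio of $ED_T$ to the rate in Theorem 2 converges.

## 3 Proof of Theorem 1

Under the coupling in (F2), changing the initial law changes $\mathbb G_T$ by at most $\tau/\sqrt T$, uniformly over sets. We therefore take $X_0\sim\mu$ from now on, except in the proof of (2).

If $d<5$, we may append independent Brownian coordinates and replace $K$ by $K\times[0,1]^{5-d}$. So for Theorem 1 and all upper bounds we assume $d\ge5$.

### 3.1 Finite-Dimensional Convergence

For bounded $f$, the functions $u_f$ and $\nabla u_f$ are continuous. Apply the ergodic theorem to the quadratic variation in (1). The martingale central limit theorem and linearity then show that $\mathbb G_T$ converges to $\mathbb G$ on every finite family of bounded Borel functions, as in [3, 6].

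### 3.2 A Chaining Bound

The signed distance to $K\in\mathcal K$ is
$$s_K(x)=\max_{|\nu|=1}\Big(x\cdot\nu-\max_{y\in K}y\cdot\nu\Big).$$
It is convex and 1-Lipschitz, equals $\operatorname{dist}(x,K)$ outside $K$, and has $|\nabla s_K|=1$ almost everywhere. Define the shell
$$S(K,\varepsilon)=\{x\in[0,1)^d:|s_K(x)|\le\varepsilon\},$$
and let $U_j(K,\varepsilon)$ be the union of the cubes of $\mathcal Q_j$ that meet it. Since $\|s_K-s_{K'}\|_\infty\le d_H(K,K')$, we have $|1_K-1_{K'}|\le1_{S(K,\varepsilon)}$ whenever $d_H(K,K')\le\varepsilon$.

The next two lemmas are proved in Section 5.

**Lemma 1.** *Let $|f|\le1_{S(K,\varepsilon)}$ and $U=U_j(K,\varepsilon)$.*

*(a) $|U|\lesssim\varepsilon+r_j$ and $\hat\mu_T(U)\lesssim\varepsilon+r_j+D_T$.*

*(b) $\Pi_j|f|\lesssim(\varepsilon/r_j)1_U$ and $f-\Pi_jf\prec C\min(\varepsilon,r_j)1_U$.*

*(c) If $\phi$ is $\mathcal Q_{j+1}$-measurable and $\Pi_j\phi=0$, then $\phi\prec Cr_j\Pi_j|\phi|$.*

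Let $\Sigma$ be the boundary of $[-1,2]^d$ with its surface measure, and put
$$\rho(K,K')=\|s_K-s_{K'}\|_{L^2(\Sigma)}.$$
This distance is needed only when $d=6$.

**Lemma 2.** *There are finite classes $\mathcal N_j\subset\mathcal K$ with $\log\#\mathcal N_j\lesssim r_j^{1-d}$, and maps $K\mapsto K_j\in\mathcal N_j$ with $K_0=[0,1]^d$, such that for all $K\in\mathcal K$,*
$$d_H(K,K_j)\lesssim r_j^2,\qquad\sum_{j\ge0}\big(4^j\rho(K,K_j)\big)^2\lesssim1.$$

Fix $\varepsilon_j=Cr_j^2$ so that $K,K_j,K_{j+1}$ are within Hausdorff distance $\varepsilon_j$ of one another. Abbreviate $U_j(K')=U_j(K',\varepsilon_j)$, and define
$$\begin{aligned}R_j(K)&=(I-\Pi_j)(1_K-1_{K_j}),\\ A_j(K)&=(I-\Pi_j)(1_{K_{j+1}}-1_{K_j}),\\ B_j(K)&=(\Pi_{j+1}-\Pi_j)(1_K-1_{K_{j+1}}).\end{aligned}$$
Then
$$R_0(K)=1_K-\mu(K),\qquad R_j=A_j+B_j+R_{j+1}.\tag{3}$$
We estimate these terms with the following case of Lemma 4 in the Appendix. If $f_i\prec w_i$ for $i\le N$, then
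$$E\max_i|\mathbb G_T(f_i)|\lesssim\sqrt{\log 2N}\,\Big(E\max_i\hat\mu_T(w_i^2)\Big)^{1/2}.\tag{4}$$
Write $\Delta=ED_T$ and $\alpha_j=r_j^{(5-d)/2}(r_j+\Delta)^{1/2}$.

*The terms $A_j$.* There are at most $\exp(Cr_j^{1-d})$ pairs $(K_j,K_{j+1})$. By Lemma 1(b), $A_j(K)\prec Cr_j^21_{U_j(K_j)}$. Hence (4) and Lemma 1(a) give
$$E\sup_K|\mathbb G_T(A_j(K))|\lesssim\alpha_j.$$

*The terms $B_j$.* For $K'\in\mathcal N_{j+1}$, let $V_j(K')$ be the space of $\mathcal Q_{j+1}$-measurable functions $\phi$ that vanish off $U_j(K')$ and satisfy $\Pi_j\phi=0$. By Lemma 1(a), its dimension is at most $Cr_j^{1-d}$. For any norm, its unit ball therefore has a $\frac12$-net of size at most $\exp(Cr_j^{1-d})$. The norm of a linear functional is at most twice its largest absolute value on such a net.

Use the supremum norm. By Lemma 1(c), each net element satisfies $\phi\prec Cr_j1_{U_j(K')}$. Moreover $B_j(K)\in V_j(K_{j+1})$, and
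$$|B_j(K)|\lesssim\Pi_j|1_K-1_{K_{j+1}}|\lesssim r_j.\tag{5}$$
Applying (4) to the union of the nets over $K'\in\mathcal N_{j+1}$ gives $E\sup_K|\mathbb G_T(B_j(K))|\lesssim\alpha_j$.

*The remainder.* Let $g=1_{S(K_J,\varepsilon_J)}$. Since $|R_J(K)|\le g+\Pi_Jg$ and $\mu(R_J(K))=0$,
$$|\mathbb G_T(R_J(K))|\le\mathbb G_T(g-\Pi_Jg)+2\sqrt T\,\hat\mu_T(\Pi_Jg).$$
The first term is treated exactly like $A_J$. By Lemma 1, the second is at most $C\sqrt T\,r_J(r_J+D_T)$.

Combining these estimates with (3), for $0\le m\le J$ we obtain
$$E\sup_K|\mathbb G_T(R_m(K))|\lesssim\sum_{j=m}^J\alpha_j+\sqrt T\,r_J(r_J+\Delta).\tag{6}$$

We use (6) twice. Let $J_T$ be the largest $J$ with $r_J\ge T^{-1/(d-2)}$. First take $m=0$ and $J=J_T$, so that the left side is $\sqrt T\Delta$. Since $\Delta\le1$, $d\ge5$ and $T^{-1/2}\le r_J^{(d-2)/2}$, we get
$$\Delta\lesssim(J_T+1)r_{J_T}^{3/2}+r_{J_T}\lesssim r_{J_T}.$$
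Substituting this back into (6) gives, for $0\le m\le J\le J_T$,
$$E\sup_K|\mathbb G_T(R_m(K))|\lesssim\sum_{j=m}^Jr_j^{(6-d)/2}+\sqrt T\,r_J^2.\tag{7}$$

### 3.3 Asymptotic Tightness

For $d=5$ and $J=J_T$, (7) yields
$$\limsup_{T\to\infty}E\sup_K|\mathbb G_T(R_m(K))|\lesssim2^{-m/2}.$$
For fixed $m$, the functions $1_K-R_m(K)=1_{K_m}+\Pi_m(1_K-1_{K_m})$ form a bounded subset of a finite-dimensional space of bounded functions. On a basis of this space, $\mathbb G_T$ converges in law.

Given $\delta>0$, choose $m$ large, and then partition $\mathcal K$ into finitely many cells on which the coordinates in this basis vary sufficiently little. For large $T$, the largest oscillation of $\mathbb G_T$ on a cell exceeds $\delta$ with outer probability at most $\delta$. This is the criterion for asymptotic tightness in [20, Theorem 1.5.6]. Together with Section 3.1 and [20, Theorem 1.5.4], it proves Theorem 1. ∎

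## 4 Proofs of Theorem 2 and Proposition 1

Taking $m=0$ and $J=J_T$ in (7) proves the upper bounds for $d\ne6$. The lower bound for $d\le5$ follows from Lemma 6(b) in the Appendix, applied to a single ball.

For Proposition 1, it suffices to show that the expected maxima of $|\mathbb G|$ over finite subclasses are unbounded. Indeed, a countable Gaussian family that is bounded with positive probability has an integrable supremum. We treat $\mathbb G$ alongside $\mathbb G_T$ in Sections 4.2 and 4.3.

### 4.1 The Upper Bound in Dimension Six

The distance $\rho$ enters through the following lemma, proved in Section 5.

**Lemma 3.** *For all $K,K'\in\mathcal K$ and $j\ge0$,*
$$\big\|\Pi_j|1_K-1_{K'}|\big\|_2\lesssim r_j^{-1/2}\rho(K,K').$$

Let $d=6$, and let $J\le J_T$ be the largest integer with $r_J\ge(\log T/T)^{1/4}$. By (7) with $m=J$,
$$E\sup_K|\mathbb G_T(R_J(K))|\lesssim\sqrt{\log T}.\tag{8}$$
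Put $M=\max_{Q\in\mathcal Q_J}\hat\mu_T(Q)/|Q|$. Lemma 5 gives $EM\lesssim1$. Every $\mathcal Q_J$-measurable weight $w$ satisfies $\hat\mu_T(w^2)\le M\|w\|_2^2$.

Fix $j<J$ and write $g=1_{K_{j+1}}-1_{K_j}$. Then
$$A_j(K)=\sum_{i=j}^{J-1}(\Pi_{i+1}-\Pi_i)g+(I-\Pi_J)g.$$
By Lemma 1(b) and (c), $A_j(K)\prec w$ for the $\mathcal Q_J$-measurable weight
$$w=C\sum_{i=j}^{J-1}r_i\Pi_i|g|+C\min(\varepsilon_j,r_J)1_{U_J(K_j,\varepsilon_j)}.$$
Lemma 3, Lemma 1(a) and the inequality $\min(\varepsilon,r)^2(\varepsilon+r)\le2\varepsilon^2r$ give
$$\|w\|_2\lesssim\omega_j(K):=r_j^{1/2}\rho(K_j,K_{j+1})+r_j^2r_J^{1/2}.$$

Let $\mathcal F_j$ consist of the following functions:

- the functions $A_j(K)/\omega_j(K)$ for $K\in\mathcal K$;
- the functions $\phi/r_j$, where $\phi$ runs through a $\frac12$-net of the $L^2$ unit ball of $V_j(K')$, for each $K'\in\mathcal N_{j+1}$.

Then $\log\#\mathcal F_j\lesssim r_j^{-5}$. Each $f\in\mathcal F_j$ satisfies $f\prec w_f$ for a $\mathcal Q_J$-measurable weight with $\|w_f\|_2\lesssim1$. Apply Lemma 4, assigning $H=Cr_j^{-5}$ to the members of $\mathcal F_j$, with $C$ large. It shows that
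$$Y=\max_{j<J}\max_{f\in\mathcal F_j}r_j^{5/2}|\mathbb G_T(f)|$$
satisfies $EY\lesssim(EM)^{1/2}\lesssim1$.

By (5) and Lemma 3, $\|B_j(K)\|_2\lesssim r_j^{-1/2}\rho(K,K_{j+1})$. Hence, simultaneously for all $K$ and $j<J$,
$$|\mathbb G_T(A_j(K))|+|\mathbb G_T(B_j(K))|\lesssim Y\Big(4^j\rho(K,K_j)+4^j\rho(K,K_{j+1})+2^{(j-J)/2}\Big).$$
By Lemma 2 and the Cauchy–Schwarz inequality, the sum over $j<J$ is at most $CY\sqrt J$. With (3) and (8), this proves $\sqrt T\,ED_T\lesssim\sqrt{\log T}$.

### 4.2 Lower Bounds above Dimension Six

We first record a bound valid for all $d\ge3$. If $f\ge0$ is supported in a ball of small radius $r$, then
$$\|f\|_-\gtrsim r^{1-d/2}\mu(f).\tag{9}$$
To see this, test against $g-\mu(g)$, where $g$ is a bump equal to one on that ball, supported in its double, with $\|\nabla g\|_2\lesssim r^{d/2-1}$.

Let $d\ge7$, and let $B$ be the closed ball of radius $1/4$ at the centre of the cube. Choose $N\simeq r^{1-d}$ points $y_i\in\partial B$ at mutual distances greater than $2r$, with outer unit normals $\nu_i$. The caps
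$$C_i=\{x\in B:(y_i-x)\cdot\nu_i<r^2\}\subset B(y_i,r)$$
are disjoint and have volume $\simeq r^{d+1}$. Removing any collection of them from $B$ leaves a member of $\mathcal K$. Remove either the caps with $\mathbb G_T(C_i)>0$ or all the others, and compare the two sets. This gives
$$\sum_i|\mathbb G_T(C_i)|\le2\sup_K|\mathbb G_T(K)|,\qquad T\le\infty,\tag{10}$$
where only finitely many $K$ are needed.

For $T=\infty$, Lemma 6(b) and (9) show that the left side has expectation $\gtrsim r^{3-d/2}$. This diverges as $r\to0$, proving Proposition 1 for $d\ge7$.

For finite $T$, let $p_i$ be the probability that $X$ visits the closed ball $B(y_i,r)$ by time $T$. The coefficients are bounded, so after such a visit $X$ stays in $B(y_i,2r)$ for time $cr^2$ with conditional probability at least $1/2$. By stationarity,
$$r^2p_i\lesssim(T+1)\,\mu(B(y_i,2r))\lesssim Tr^d.$$
Take $r$ to be a small constant multiple of $T^{-1/(d-2)}$, so that $p_i\le1/2$. Then $E|\hat\mu_T(C_i)-\mu(C_i)|\ge\mu(C_i)/2$, and (10) gives
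$$ED_T\gtrsim Nr^{d+1}\simeq T^{-2/(d-2)}.$$

### 4.3 Lower Bounds in Dimension Six

Let $m$ be a large integer and $2^{60m}\le T\le\infty$. We show, using a finite subclass of $\mathcal K$, that
$$E\sup_K|\mathbb G_T(K)|\ge c\sqrt m-C.\tag{11}$$
Taking $m=\lfloor(\log_2T)/60\rfloor$ gives the remaining lower bound in Theorem 2. Taking $T=\infty$ completes Proposition 1.

*Step 1: linearisation.* Write points as $(x,t)\in[0,1]^5\times[0,1]$. Put $\eta=2^{-10m}$ and $\zeta(x,t)=t-\frac14-\frac1{10}|x|^2$. Let $v$ be a smooth function on $[0,1]^5$ with $|v|\le\eta$ and $|D^2v|\le1/5$, in the Frobenius norm. Then $\zeta+v$ is concave, so $K(v)=\{\zeta+v\ge0\}$ belongs to $\mathcal K$. Define
$$\ell v(x,t)=\eta^{-1}v(x)1_{\{0\le\zeta<\eta\}},\qquad F_v=1_{K(v)}-1_{K(0)}-\ell v.$$
The function $F_v$ is bounded by $2$, vanishes off $\{|\zeta|\le\eta\}$, and integrates to zero in $t$ for every $x$. Thus $F_v=\partial_t\Gamma$ with $|\Gamma|\le4\eta1_{\{|\zeta|\le\eta\}}$. Since $\mu(F_vg)=-\int\Gamma\,\partial_t(g\mu)$, (F1) and the Poincaré inequality give
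$$\|F_v\|_-\lesssim\|\Gamma\|_2\lesssim\eta^{3/2}=2^{-15m}.\tag{12}$$

*Step 2: single bumps.* Fix a nonzero $\psi\in C_c^\infty((0,1)^5)$ with $0\le\psi\le1$. For $5m\le j\le6m$, let $\mathcal D_j$ be the dyadic partition of $[0,1)^5$ with side $r_j$. For $Q\in\mathcal D_j$ with lower corner $x_Q$, put
$$\psi_Q(x)=r_j^2\,\psi\big((x-x_Q)/r_j\big),\qquad z_Q=\mathbb G_T(\ell\psi_Q)/|Q|.$$

We claim that $\|\ell\psi_Q\|_-\simeq r_j^5=|Q|$. As $\eta\le r_j$, the function $\ell\psi_Q$ is supported in a box $Q\times I$ with $|I|\simeq r_j$. Its integral is $\simeq r_j^7$, so the lower bound follows from (9). Conversely, if $\mu(g)=0$, then
$$|\mu(g\,\ell\psi_Q)|\lesssim r_j^2\int_Q\sup_{t\in I}|g|\,dx\lesssim r_j^2\int_{Q\times I}\big(r_j^{-1}|g|+|\nabla g|\big)\lesssim r_j^5\big(\|g\|_3+\|\nabla g\|_2\big).$$
Sobolev's inequality on $\mathbb T^6$ gives $\|g\|_3\lesssim\|\nabla g\|_2$, proving the claim.

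Also $T^{-1/2}\|\ell\psi_Q\|_\infty\le2^{-30m}\le r_j^5$. So Lemma 6(b) yields
$$E|z_Q|\ge c,\qquad Ez_Q^2\le C.\tag{13}$$

*Step 3: preserving convexity.* Let $\xi_Q\in\{-1,1\}$ be the sign of $z_Q$. The estimates in this step hold for every choice of signs. Set
$$h_j=\sum_{Q\in\mathcal D_j}\xi_QD^2\psi_Q,\qquad h=\sum_{j=5m}^{6m}h_j,$$
and let $\bar\Pi_j$ denote Lebesgue averaging over the cubes of $\mathcal D_j$. Each $D^2\psi_Q$ has integral zero, so $\bar\Pi_jh_i=0$ for $i\ge j$. For $i\le j$, smoothness gives $|h_i-\bar\Pi_jh_i|\lesssim2^{i-j}$. It follows that $|\langle h_i,h_j\rangle_{L^2}|\lesssim2^{-|i-j|}$, and that
$$\|h\|_2^2\lesssim m,\qquad\Big|\sum_{i=5m}^{j}h_i-\bar\Pi_jh\Big|\le C.\tag{14}$$

For a constant $\beta\ge1$, call $Q\in\mathcal D_j$ *good* if $|\bar\Pi_ih|\le\beta\sqrt m$ on $Q$ for all $5m\le i\le j$. By Doob's inequality, the other cubes of any one level have total volume at most $C/\beta^2$. Define
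$$v=\frac{\gamma}{\sqrt m}\sum_{Q\text{ good}}\xi_Q\psi_Q.$$
The good cubes containing a given point occupy an initial segment of the levels. Hence (14) gives $|D^2v|\le\gamma(\beta+C)$. Also $|v|\le\frac43\gamma\eta$. For a small constant $\gamma=\gamma(\beta)>0$, the function $v$ therefore meets the conditions of Step 1.

*Step 4: conclusion.* By (13) and the Cauchy–Schwarz inequality, at each level
$$E\sum_{Q\in\mathcal D_j\text{ good}}|Q||z_Q|\ge c-\frac C\beta\,E\Big(\sum_{Q\in\mathcal D_j}|Q|z_Q^2\Big)^{1/2}\ge c-\frac{C'}\beta.$$
Fixing $\beta$ large, we obtain $E\,\mathbb G_T(\ell v)\gtrsim\sqrt m$.

The coefficients of $v$ lie in $\{0,\pm\gamma/\sqrt m\}$. So $v$ ranges over a deterministic family of at most $\exp(C2^{30m})$ functions satisfying (12). By Lemma 6(a),
$$E|\mathbb G_T(F_v)|\lesssim2^{15m}2^{-15m}+2^{30m}T^{-1/2}\lesssim1.$$
Since $\mathbb G_T(K(v))-\mathbb G_T(K(0))=\mathbb G_T(\ell v)+\mathbb G_T(F_v)$, this proves (11).

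### 4.4 Concentration and Almost Sure Convergence

For (2), allow any initial law. Consider two paths on $[0,k]$ that agree on $[0,k-1]$. Coupling their continuations by (F2) shows that the corresponding conditional expectations of $TD_T$ differ by at most $1+C$. The Doob martingale of $TD_T$ at integer times thus has $\lceil T\rceil+1$ bounded increments, including the one that reveals $X_0$. Azuma's inequality gives (2).

Now let $d\ge6$ and $X_0\sim\mu$. Put
$$\Phi(s,t)=\sup_K\Big|\int_s^t\big(1_K(X_u)-\mu(K)\big)du\Big|,\qquad\varphi(T)=E\Phi(0,T)=T\,ED_T.$$
Fix $\delta\in(0,1)$ and let $T_k=(1+\delta)^k$. Since $\varphi(T)\gtrsim\sqrt{T\log T}$, (2) and the Borel–Cantelli lemma give $\Phi(0,T_k)/\varphi(T_k)\to1$ almost surely.

For large $k$ and $s\le\delta T_k$, the rates already proved imply $\varphi(s)\le C\sqrt\delta\,\varphi(T_k)$. By stationarity and (2), for a constant $C'$ independent of $\delta$,
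$$P\big(\Phi(T_k,T_k+s)>C'\sqrt\delta\,\varphi(T_k)\big)\le2T_k^{-2}.$$
These probabilities are summable over $k$ and integers $s\le\delta T_k$. As $\Phi$ is subadditive and 1-Lipschitz in time, both $\Phi(0,T)$ and $\varphi(T)$ eventually vary by at most $C\sqrt\delta\,\varphi(T_k)$ on $[T_k,T_{k+1}]$. Letting $\delta\to0$ along a sequence completes the proof. ∎

## 5 Additional Proofs

**Proof of Lemma 1.** On a line parallel to the $i$-th axis, the convex function $s_K$ has at most two monotone pieces. Therefore
$$\int1_{\{|s_K|\le\varepsilon\}}|\partial_is_K|\,dx_i\le4\varepsilon.$$
Also $\sum_i|\partial_is_K|\ge1$ almost everywhere. On a segment of length $r$, any $C^1$ function satisfies $\sup|v|\le\int(r^{-1}|v|+|v'|)$. By Fubini's theorem, for a dyadic cube $Q$ of side $r$,
$$\int_{Q\cap S(K,\varepsilon)}|v|\le4d\,\varepsilon\int_Q\big(r^{-1}|v|+|\nabla v|\big).\tag{15}$$
In particular, $|Q\cap S(K,\varepsilon)|\le4d\varepsilon r^{d-1}$. This proves the first claim of (b). Taking $r=1$ gives $|S(K,\varepsilon)|\lesssim\varepsilon$.

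For (a), let $\delta=\varepsilon+\sqrt d\,r_j$. Within the unit cube,
$$U\subset\{s_K\le\delta\}\setminus\{s_K\le-2\delta\}\subset S(K,2\delta).$$
The middle set is a difference of two nested convex sets. Hence $|U|\lesssim\delta$ and $\hat\mu_T(U)\le C\delta+2D_T$.

By (F1) and the $L^1$ Poincaré inequality,
$$\int_Q|u-\Pi_ju|\lesssim r_j\int_Q|\nabla u|,\qquad Q\in\mathcal Q_j.\tag{16}$$
Now $\mu((f-\Pi_jf)u)=\mu(f(u-\Pi_ju))$. A cube $Q\subset U$ contributes at most $Cr_j\int_Q|\nabla u|$, by (16). It also contributes at most $C\varepsilon\int_Q|\nabla u|$, by (15) and (16). Other cubes contribute nothing, which proves (b).

For (c), use $\mu(\phi u)=\mu(\phi(u-\Pi_ju))$, the bound $|\phi|\lesssim\Pi_j|\phi|$, and (16). ∎

**Proof of Lemma 2.** Each facet of $\Sigma$ lies in a hyperplane at distance one from $[0,1]^d$. On that hyperplane,
$$\nabla s_K(y)=\frac{y-\pi_Ky}{|y-\pi_Ky|},$$
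where $\pi_K$ is the nearest-point projection onto $K$. Since $\pi_K$ is 1-Lipschitz, this gradient is Lipschitz uniformly in $K$.

Multiply $s_K$ by a fixed smooth cutoff on the hyperplane, equal to one on the facet. The product is bounded in $H^2$ uniformly in $K$. Expand it in an orthonormal real Fourier basis of a larger cube. Collect the coefficients in the $k$-th dyadic frequency block, over all facets, into a vector $c_k(K)$ of dimension at most $C2^{k(d-1)}$, for $k\ge0$. With $e_k(K)=4^k|c_k(K)|$, Parseval's identity gives
$$\sum_ke_k(K)^2\lesssim1,\qquad\rho(K,K')\le\sum_k|c_k(K)-c_k(K')|.$$

Let $\theta_j(K)$ be the number $2^{-j}+\sup_k2^{-|k-j|}e_k(K)$, rounded up to an integer power of two. Then $\sum_j\theta_j(K)^2\lesssim1$, and $\theta_j$ takes at most $C(j+1)$ values.

Fix $j\ge1$, and consider the sets with $\theta_j(K)=\theta$. They satisfy
$$|c_k(K)|\le\theta4^{-j}8^{j-k}\quad(k\le j),\qquad|c_k(K)|\le\theta4^{-j}2^{j-k}\quad(k>j).$$
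For each $k\le j$, partition the ball containing $c_k(K)$ into cells of diameter at most $\theta4^{-j}2^{k-j}$. By the volume bound for Euclidean balls, this can be done so that the logarithm of the number of combinations of cells is at most
$$C\sum_{k\le j}2^{k(d-1)}(j-k+1)\lesssim2^{j(d-1)}.$$
Two sets with the same $\theta$ and the same cells satisfy $\rho(K,K')\le4\theta\,4^{-j}$.

Bronshtein's theorem [5] states that $\mathcal K$ can be covered by $\exp(C\varepsilon^{-(d-1)/2})$ Hausdorff balls of radius $\varepsilon\le1$. Refine our partition of $\mathcal K$ using such a cover with $\varepsilon=4^{-j}$. Choose one representative from each resulting class, and let $K_j$ be the representative of the class of $K$. These maps, with $K_0=[0,1]^d$, have the stated properties. ∎

**Proof of Lemma 3.** By symmetry it suffices to treat $1_{K'\setminus K}$. For $Q\in\mathcal Q_j$ and $t>0$, let
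$$q_Q(t)=\mathcal H^{d-1}\big(Q\cap K'\cap\{s_K=t\}\big).$$
This set lies on the boundary of a convex subset of $\overline Q$, so $q_Q(t)\le2dr_j^{d-1}$. The coarea formula gives
$$|Q\cap(K'\setminus K)|^2=2\int_0^\infty q_Q(t)\int_0^tq_Q(s)\,ds\,dt\le4dr_j^{d-1}\int_0^\infty t\,q_Q(t)\,dt.\tag{17}$$

Suppose $x\in K'$ and $s_K(x)=t$. Extend the ray from $\pi_Kx$ through $x$ until it meets $\Sigma$ at $y$. Then
$$s_K(y)=t+|y-x|\ge t+s_{K'}(y),$$
and $x$ is the point of the convex set $\{s_K\le t\}$ nearest to $y$. Projection onto that set is 1-Lipschitz, so
$$\sum_Qq_Q(t)\le\mathcal H^{d-1}\{y\in\Sigma:s_K(y)-s_{K'}(y)\ge t\}.$$
Summing (17) over $Q$ therefore yields
$$\|\Pi_j1_{K'\setminus K}\|_2^2\lesssim r_j^{-d}\sum_Q|Q\cap(K'\setminus K)|^2\le2d\,r_j^{-1}\rho(K,K')^2.\qquad∎$$

## Appendix: Exponential Estimates

Here $X_0\sim\mu$. By ellipticity and (F1), $\mu(\nabla g^\top a\nabla g)\ge c_0\|\nabla g\|_2^2$ for some $c_0>0$.

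**Lemma 4.** *Let $f_i\prec w_i$ be a finite family, and let $H_i\ge1$ satisfy $\sum_ie^{-H_i}\le1$. Then*
$$E\max_i\frac{|\mathbb G_T(f_i)|}{\sqrt{H_i}}\lesssim\Big(E\max_i\hat\mu_T(w_i^2)\Big)^{1/2}.$$

*Proof.* If $f\prec w$, then for a constant $\kappa$ and all real $\theta$,
$$\theta\mu(fg^2)\le2|\theta|\int w|g||\nabla g|\le c_0\|\nabla g\|_2^2+\kappa\theta^2\mu(w^2g^2).$$
Hence $\Lambda(\theta f-\kappa\theta^2w^2)\le0$. Replacing $\theta$ by $\theta/\sqrt T$ and using (F4),
$$E\exp\big(\theta\mathbb G_T(f)-\kappa\theta^2\hat\mu_T(w^2)\big)\le1.$$
For $\theta>0$, the variable
$$Z=\sum_{i,\pm}\exp\big(\pm\theta\sqrt{H_i}\,\mathbb G_T(f_i)-\kappa\theta^2H_i\hat\mu_T(w_i^2)-H_i\big)$$
therefore has $EZ\le2$. Since $H_i\ge1$, for every $i$,
$$\theta\,\frac{|\mathbb G_T(f_i)|}{\sqrt{H_i}}\le\log(1+Z)+1+\kappa\theta^2\hat\mu_T(w_i^2).$$
Take maxima and expectations, and optimise over $\theta$. ∎

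**Lemma 5.** *If $d=6$, then*
$$E\max_{Q\in\mathcal Q_J}\frac{\hat\mu_T(Q)}{|Q|}\lesssim1+\frac{J}{Tr_J^4}.$$

*Proof.* If $\mu(g^2)=1$, the inequalities of Hölder and Sobolev give
$$\mu(1_Qg^2)\lesssim|Q|+|Q|^{1/3}\|g-\mu(g)\|_3^2\lesssim r_J^6+r_J^2\|\nabla g\|_2^2.$$
Thus $\Lambda(cr_J^{-2}1_Q)\le Cr_J^4$ for small $c$. By (F4),
$$E\exp\big(cTr_J^4\,\hat\mu_T(Q)/|Q|\big)\le\exp(CTr_J^4).$$
Sum over the $2^{6J}$ cubes and apply Jensen's inequality. ∎

The last lemma rests on a Bernstein-type bound of the kind proved by Lezaud [12].

**Lemma 6.** *There is $T_0$ such that the following hold for $T_0\le T\le\infty$ and bounded Borel functions $f,f_1,\dots,f_N$.*

*(a) We have*
$$E\max_i|\mathbb G_T(f_i)|\lesssim\sqrt{\log2N}\,\max_i\|f_i\|_-+T^{-1/2}\log(2N)\max_i\|f_i\|_\infty.$$

*(b) If $T^{-1/2}\|f\|_\infty\lesssim\|f\|_-$, then $E|\mathbb G_T(f)|\simeq(E\,\mathbb G_T(f)^2)^{1/2}\simeq\|f\|_-$.*

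*Proof.* Let $\bar f=f-\mu(f)$ and $\mu(g^2)=1$. Expanding $g$ about its mean and using the Poincaré inequality,
$$|\mu(\bar fg^2)|\le2\|f\|_-\|\nabla g\|_2+C\|f\|_\infty\|\nabla g\|_2^2.$$
So (F4) gives
$$E\,e^{\theta\mathbb G_T(f)}\le e^{C\theta^2\|f\|_-^2}\qquad\text{whenever }|\theta|\|f\|_\infty\le c\sqrt T.$$
This extends to $T=\infty$ by Section 3.1 and Fatou's lemma. Summing over $\pm f_i$, applying Jensen's inequality and optimising over $\theta$ proves (a).

Under the hypothesis of (b), the same bound gives $E\,\mathbb G_T(f)^4\lesssim\|f\|_-^4$. For $T\ge T_0$, (1) and the Poincaré inequality give
$$(E\,\mathbb G_T(f)^2)^{1/2}\ge\|\sigma^\top\nabla u_f\|_{L^2(\mu)}-2T^{-1/2}\|u_f\|_{L^2(\mu)}\gtrsim\|\nabla u_f\|_2.$$
If $\mu(g)=0$, integration by parts and (F1) show that
$$|\mu(fg)|=|\mu(gLu_f)|\lesssim\|\nabla u_f\|_2\|\nabla g\|_2.$$
Hence $E\,\mathbb G_T(f)^2\gtrsim\|f\|_-^2$. Hölder's inequality between the first and fourth moments completes (b). ∎
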